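# Distributed ℓ₁-Regularized Optimization under Coordinate Smoothness: Communication Additive in Dimension and Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local updates reduce the number of communication rounds in distributed composite optimization, but each round still carries $d$ scalars. We show that for the $\ell_1$ regularizer, the dimension and the conditioning can enter the total traffic additively, up to logarithmic factors. The local losses are convex, arbitrarily heterogeneous, and $L_1$-smooth along each coordinate, so their Euclidean smoothness constant may be as large as $dL_1$. If a minimizer has $\ell_1$-norm at most $B$, our randomized algorithm reaches objective error $\epsilon$ with $\tilde O(d+(L_1B^2/\epsilon)^{5/3})$ scalars per link on any connected network. For an $s$-sparse minimizer with restricted growth constant $\mu$, it needs $\tilde O((d+(sL_1/\mu)^{5/3})\log\epsilon^{-1})$ scalars. For linear models with $M$ samples and a public loss, a variant needs $\tilde O(d+M^3)$ scalars. Each bound is optimal up to logarithmic factors whenever its first term dominates. The algorithms use shared randomness and many short rounds.

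## 1. Introduction

Suppose that $n$ agents hold private convex losses $f_i:\mathbb R^d\to\mathbb R$ and wish to solve

$$\min_{x\in\mathbb R^d}\ F(x)\triangleq f(x)+\lambda\|x\|_1,\qquad f\triangleq\frac1n\sum_{i=1}^nf_i,\quad\lambda\ge0.\tag{1}$$

Let $L_2$ be the Euclidean smoothness constant of the losses, and let $\kappa_2=L_2/\mu$ when they are $\mu$-strongly convex. Building on ProxSkip [2] and MG-Skip [3], Guo, Shi, Xu and Cao [1] showed that their Adapt-Then-Combine (ATC) framework, FlexATC, solves such problems in $O(\sqrt{\kappa_2}\log\epsilon^{-1})$ rounds on a well-connected network. This matches the round lower bounds of [4,5]. The traffic, however, is $d\sqrt{\kappa_2}$ scalars per link and digit of accuracy. A recent combination of local updates with two-way compression has the same order [6].

Problem (1) is mostly used when $d$ is large and the solution is sparse. In this regime $L_2$ itself grows with $d$. For least squares with $M$ samples and $\pm1$ features, the coordinate smoothness constant is $L_1=1$, whereas $L_2\ge d/M$. If the features share a common factor, $L_2$ is of order $d$.

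Known methods remove only part of this cost. Put $K_1=L_1B^2/\epsilon$ and $K_2=L_2B^2/\epsilon$, where $B$ bounds the $\ell_1$-norm of a minimizer. Accelerated mirror descent [7] depends on $L_1$, but it averages $\tilde O(\sqrt{K_1})$ full gradients. For $\lambda=0$, random linear measurements of the gradient give $\tilde O(\sqrt{dK_2})$ scalars [8]. Their variance is governed by $L_2$, and this count is again $d\sqrt{K_1}$ when $L_2\asymp dL_1$.

Other communication-efficient sparse methods assume identically distributed data [9–11] or a partition by features [12]. Further approaches identify the support eventually [13] or sketch the data of a least-squares problem [14].

This paper asks whether the number of full vectors exchanged must grow polynomially with the conditioning at all. In high dimension, it need not. Table 1 summarizes the comparison.

**Table 1.** Scalars per link for problem (1), with logarithmic factors omitted.

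| Method | Setting | Scalars |
|---|---|---|
| FlexATC [1] | strongly convex, well-connected network | $d\sqrt{\kappa_2}$ |
| Accelerated mirror descent [7] | convex | $d\sqrt{K_1}$ |
| Random directions [8] | convex, $\lambda=0$ | $\sqrt{dK_2}$, up to $d\sqrt{K_1}$ |
| Sending the data | linear model, $M$ samples | $dM$ |
| **Theorem 1** | convex | $d+K_1^{5/3}$ |
| **Theorem 2** | $s$-sparse, restricted growth, $\kappa_1=L_1/\mu$ | $d+(s\kappa_1)^{5/3}$ |
| **Theorem 3** | linear model, $M$ samples, public loss | $d+M^3$ |

The contributions are the following.

- We propose QuietATC, whose traffic is additive in $d$ and $K_1$, or in $d$ and $s\kappa_1$. It needs no similarity between agents and no margin condition on the inactive coordinates. To our knowledge, these are the first bounds of this form under coordinate smoothness.
- For linear models with a public loss, we also remove the polynomial dependence on conditioning and accuracy, at an additive cost of $\tilde O(M^3)$.
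- A standard reduction gives a lower bound of $\Omega(d)$ bits. The complexity per link is therefore $\tilde\Theta(d)$ when $K_1\le d^{3/5}$, $s\kappa_1\le d^{3/5}$, or $M\le d^{1/3}$, respectively.

The main idea is to choose the iterates so that their gradients are cheap to transmit. A barrier on the gradient makes the quadratic variation of the successive gradients logarithmic on average over the coordinates. The agents enforce this barrier by sampling a number of coordinates that depends on $d$ only logarithmically. A sketch then follows the whole gradient sequence for about the price of one vector.

Section 2 describes the algorithm and its relation to earlier work. Section 3 contains the analysis, and Section 4 concludes.

*Notations:* We write $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$, coordinatewise for vectors. The unit vectors are $e_j$, and $\mathbf 1$ is the all-ones vector. The function $\operatorname{arccot}$ takes values in $(0,\pi)$. It is 1-Lipschitz and satisfies $t\operatorname{arccot}t\le1$. The symbol $\tilde O$ hides factors polylogarithmic in the quantities in its argument and in the inverse failure probability $1/\eta$.

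## 2. Framework: QuietATC

### 2.1 Problem and network settings

**Assumption 1.** Each $f_i$ is convex and differentiable, and

$$f_i(x+te_j)\le f_i(x)+t\nabla_jf_i(x)+L_1t^2/2\quad\text{for all }x,t,j.$$

Problem (1) has a minimizer $x^\star$ with $\|x^\star\|_1\le B$. The positive constants $L_1$ and $B$ are known.

We write $F^\star=F(x^\star)$ and abbreviate $L=L_1$. A displacement $h$ is a convex combination of the vectors $\pm\|h\|_1e_j$. Jensen's inequality therefore gives

$$f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\tfrac L2\|h\|_1^2.$$

As for any convex function that is smooth with respect to a norm, it follows that $\|\nabla f(x)-\nabla f(x')\|_\infty\le L\|x-x'\|_1$ and

$$f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac1{2L}\|\nabla f(x')-\nabla f(x)\|_\infty^2.\tag{2}$$

**Assumption 2.** The network is undirected and connected. The agents have a spanning tree and a shared random seed.

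A vector $u=\frac1n\sum_iu_i$ is called *shared* if agent $i$ knows $u_i$. Gradients of $f$ at public points are shared, and so are their linear combinations.

A *query* with precision $\delta$ takes a shared $u$ and a public $v$ with $\|v\|_\infty\le1$. It gives all agents the same number, within $\delta$ of $\langle v,u\rangle$. To implement it, each agent rounds $\langle v,u_i\rangle$ to a multiple of $\delta$, and the results are summed along the tree and broadcast. This costs one scalar in each direction on each tree link. *Reading* $u_j$ means querying with $v=e_j$.

### 2.2 Algorithm description

The algorithm runs in phases. Each phase works on $F_\nu=F+\nu\|\cdot\|_1$, and $\nu>0$ is halved between phases. Put $D=2d$, $P=[I,-I]$ and

$$g(z)=f(Pz)+(\lambda+\nu)\mathbf 1^{\sf T}z,\qquad z\in\mathbb R^D.$$

The function $g$ satisfies the same smoothness inequalities as $f$, including (2).

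The *split* of $x$ is $(x_+,x_-)$, and splitting preserves $\ell_1$-distances. We have $F_\nu(Pz)\le g(z)$ for $z\ge0$, with equality at splits. Hence $g^\star\triangleq\min_{z\ge0}g(z)=\min F_\nu$. The minimum is attained because $g(z)\ge F^\star+\nu\|z\|_1$ for $z\ge0$.

A phase receives the split $z^0$ of the current point, a radius $b$ and a tolerance $\tau$, such that

$$N\triangleq Lb/\tau\ge1,\qquad g(z^0)\le g^\star+72b\tau.\tag{3}$$

Its parameters are

$$\begin{gathered}\Lambda=77+\ln N,\quad\sigma=N^{1/3}\tau,\quad W=13\Lambda b\log_2(2D),\quad R=10W,\\ T_1=\lceil N^{1/3}\log_2(2D)\rceil,\quad T=T_1+\lceil7\Lambda N^{1/3}\rceil,\quad\eta_0=\eta/(4T).\end{gathered}$$

Let $k$ be the least positive integer with $k\ge800(LR/\sigma)^2(1+\ln(k/\eta_0))$. Thus $k$ equals $N^{4/3}$ up to logarithmic factors. Put $J=\lceil\log_2(2T)\rceil$ and $\gamma=1/(130J)$. All queries have precision $\delta=\tau\min\{1/k,\gamma/(4T)\}$.

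Public weights $w\in\mathbb R^D_{>0}$ define a box

$$\mathcal Z(w)=\{z:\underline z\le z\le z^0+w\},\qquad\underline z=(z^0-w)_+,$$

with side lengths $\omega=z^0+w-\underline z$. The phase uses two subroutines.

**Estimate$(w)$.** Set $\xi^0=z^0$. For $m=1,\dots,k$:

1. *Adaptation.* Each agent computes its share of $u^m=\nabla g(\xi^{m-1})$.
2. *Combination.* Draw $j$ uniformly, and draw $j'$ with probability $\omega_{j'}/\|\omega\|_1$. Read $u^m_j$ and $u^m_{j'}$, with answers $\tilde u_j$ and $\tilde u_{j'}$.
3. *Correction.* Set
$$\zeta^m=\underline z+\|\omega\|_1\mathbf 1_{\{\tilde u_{j'}<0\}}e_{j'}+b\operatorname{arccot}(\tilde u_j/\tau)e_j,\qquad\xi^m=\xi^{m-1}+\frac{\zeta^m-\xi^{m-1}}m.$$

Return the public point $\bar\xi=\xi^k\ge0$ and the shared vector $\bar u=\frac1k\sum_mu^m$.

The second subroutine measures changes on a relative scale. Define

$$\theta(t)=\operatorname{arcsinh}(t/\tau),\qquad\Gamma_q(u,u')=\sum_jq_j\min\{1,(\theta(u_j)-\theta(u'_j))^2\},$$

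where $q$ is a probability vector. We write $\Gamma$ when $q$ is uniform. The function $\sqrt{\Gamma_q}$ satisfies the triangle inequality.

**Track.** This subroutine receives at most $T$ shared vectors $u^0,u^1,\dots$, one at a time, and returns public estimates $\hat u^t$. It reads $u^0$ in full. For $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit cleared.

1. Read $u^t$ and $u^{t^-}$ at $O(T\log(T/\eta))$ uniformly random coordinates. Let $\hat\Gamma$ be the empirical estimate of $\Gamma(u^t,u^{t^-})$, and set $\varrho=\lceil D(2\hat\Gamma+3/T)\rceil$.
2. Consider the shared vector with entries $c_j=(u^t_j-u^{t^-}_j)/(\tau\cosh\theta(\hat u^{t^-}_j))$. Assign the coordinates independent random signs and independent buckets among $\lceil260\varrho/\gamma^2\rceil$. Query the signed sum of each bucket, and estimate $c_j$ by its sign times its bucket sum. Let $\hat c_j$ be the median of $O(\log(DT/\eta))$ repetitions.
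3. If $|\hat c_j|>2\gamma$, read $u^t_j$ to obtain $\hat u^t_j$. Otherwise set $\hat u^t_j=\hat u^{t^-}_j$.

**Algorithm 1 (one phase of QuietATC).** Set $w=(W/D)\mathbf 1$. Repeat the following until $T_1$ points are recorded, and return their average $z^+$.

1. Compute $(\bar\xi,\bar u)=\text{Estimate}(w)$ and $\hat u=\text{Track}(\bar u)$.
2. Set $r_j=\infty$ if $\hat u_j<0$, and $r_j=\underline z_j$ otherwise. Let $\mathcal H=\{j:|\hat u_j|\ge\sigma\}$.
3. *Boost.* If $\sum_{j\in\mathcal H}|\hat u_j|r_j\ge\sigma^2/L$, choose $h$ supported on $\mathcal H$ with $0\le h\le r$ and $\sum_j|\hat u_j|h_j=\sigma^2/L$. Replace $w$ by $w+h$.
4. *Regular step.* Otherwise record $\bar\xi$. Put $a_j=|\hat u_j|$ if $\tau\le|\hat u_j|<\sigma$ and $r_j>0$, and put $a_j=0$ if not. Replace each $w_j$ by $w_j(1+a_j/\sigma)$.

The phase aborts if it needs more than $T$ iterations or if $\|w\|_1>2W$.

### 2.3 Relation to existing algorithms

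FlexATC combines all coordinates at a few random times. QuietATC combines two random coordinates after each local gradient, and it uses the public regularizer to keep the other coordinates predictable.

Several ingredients come from earlier work.

- The closest is the tall linear programming solver of van den Brand, Lee, Sidford and Song [15]. There a barrier makes the slacks change slowly, and heavy-hitter sketches maintain them. Track follows this idea, using CountSketch [16].
- The boost step and the exponent $1/3$ follow the width reduction of Christiano et al. [17].
- Estimate is a stochastic conditional gradient method, in the primal-dual view of [18].
- Halving the penalty is a homotopy as in [19], and the sparse analysis uses the cone argument of [20].
- Theorem 3 uses Clarkson's reweighting [21].

The new step is to obtain barrier-type stability for general coordinate-smooth losses with a sample size that is only polylogarithmic in $d$.

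## 3. Main theoretical results

We first analyze one phase, assuming (3). We then derive the sublinear and linear rates, treat linear models, and give the lower bound.

For a probability vector $q$, define the concave barrier

$$\Psi(u)=b\tau\sum_jq_j\psi(u_j/\tau),\qquad\psi(t)=\int_0^t\operatorname{arccot}v\,dv.$$

Its gradient $H=\nabla\Psi$ satisfies $H(u)\ge0$, $\|H(u)\|_1\le\pi b$ and $\langle u,H(u)\rangle\le b\tau$. The Bregman divergence

$$\mathcal B(u,u')=\Psi(u')+\langle H(u'),u-u'\rangle-\Psi(u)$$

is nonnegative and convex in $u$.

By Brouwer's theorem, the map $y\mapsto H(\nabla g(z+y))$ has a fixed point $y(z)$ for every $z$. Put

$$u(z)=\nabla g(z+y(z)),\qquad V(z)=g(z+y(z))+\Psi(u(z))-\langle u(z),y(z)\rangle.$$

Let $u^\star\ge0$ be the gradient of $g$ at a minimizer over $z\ge0$, and put $V_\star=g^\star+\Psi(u^\star)$. The vector $q$ is uniform except in Lemma 1 and Theorem 3.

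**Lemma 1.** *For every $q$:*

*(a) $\mathcal B(u,u')\ge\frac{b\tau}3\Gamma_q(u,u')$.*

*(b) $\mathcal B(u(z),u(z'))\le V(z')-V(z)-\langle u(z),z'-z\rangle\le\frac L2\|z'-z\|_1^2$. In particular, $V$ is convex with gradient $u(z)$.*

*(c) $V(z)\ge V_\star+\frac1{2L}\|u(z)-u^\star\|_\infty^2$ for $z\ge0$, and $V(z^0)\le V_\star+\Lambda b\tau$.*

*Proof:* (a) Put $\alpha=\theta(u_j)$ and $\alpha'=\theta(u'_j)$. Since $\psi''(t)=-1/(1+t^2)$, coordinate $j$ contributes $b\tau q_j$ times

$$\int_{\alpha'}^{\alpha}\frac{\sinh\alpha-\sinh v}{\cosh v}\,dv\ \ge\ \int_0^{|\alpha-\alpha'|}(1-e^{-v})\,dv\ \ge\ \tfrac13\min\{1,(\alpha-\alpha')^2\}.$$

The first inequality holds because $\ln\cosh$ is 1-Lipschitz.

(b) Take any $\xi$ and let $v=\nabla g(\xi)$. Applying (2) between $\xi$ and $z'+y(z')$ gives

$$V(z')\ge g(\xi)+\langle v,z'-\xi\rangle+\Psi(v)+\mathcal B(v,u(z'))+\tfrac1{2L}\|u(z')-v\|_\infty^2.\tag{4}$$

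The choice $\xi=z+y(z)$ proves the left inequality.

For the right inequality, write $y=y(z)$, $u=u(z)$ and $u'=u(z')$. Convexity of $g$ and then concavity of $\Psi$ yield

$$V(z')\le g(z'+y)+\Psi(u')-\langle u',y\rangle\le g(z'+y)+\Psi(u)-\langle u,y\rangle.$$

Now apply the smoothness of $g$ at $z+y$.

(c) The first claim is (4) with $\xi$ a minimizer of $g$ over $z\ge0$. By (2) and (3),

$$\|\nabla g(z^0)-u^\star\|_\infty\le12\tau\sqrt N.\tag{5}$$

Hence $\|u(z^0)-u^\star\|_\infty\le12\tau\sqrt N+\pi Lb\le16N\tau$.

Convexity gives $V(z^0)\le g(z^0)+\Psi(u(z^0))$. The function $\psi$ is increasing, it is subadditive on $[0,\infty)$, and $u^\star\ge0$. Therefore

$$V(z^0)-V_\star\le b\tau(72+\psi(16N))\le b\tau(72+\pi/2+\ln(16N))\le\Lambda b\tau.\qquad\square$$

Lemma 1 is the source of the savings. Suppose that $z_t$ minimizes $V$ over a convex set $\mathcal Z_t$, where $z^0\in\mathcal Z_0\subseteq\mathcal Z_1\subseteq\dots\subseteq\mathbb R^D_{\ge0}$. For $t'<t$, optimality gives $\langle u(z_t),z_{t'}-z_t\rangle\ge0$. Thus

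$$\Gamma_q(u(z_t),u(z_{t'}))\le\frac{3\,(V(z_{t'})-V(z_t))}{b\tau}.\tag{6}$$

Along any increasing sequence of times, the right-hand sides sum to at most $3\Lambda$. The next lemma turns such a bound into a communication bound.

**Lemma 2.** *Let the inputs of Track be chosen adaptively, and let*

$$\mathrm{QV}=\max_{t_0<t_1<\cdots}\ \sum_i\Gamma(u^{t_i},u^{t_{i+1}}).$$

*With probability at least $1-\eta/2$, Track makes $\tilde O(D(1+\mathrm{QV})+T^2)$ queries, and the following hold for all $t$ and $j$.*

- *If $|\hat u^t_j|\ge\tau$, then $u^t_j/\hat u^t_j\in[\frac34,\frac54]$.*
- *If $|\hat u^t_j|<\tau$, then $|u^t_j|\le\frac54\tau$.*

*Proof:* We prove by induction that $|\theta(\hat u^t_j)-\theta(u^t_j)|\le\gamma(1+12\iota(t))$, where $\iota(t)\le J$ counts the nonzero binary digits of $t$. This bound is at most $1/10$. It holds for $t=0$, and for every coordinate that is read directly.

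Fix $t\ge1$, condition on the past, and put $\Gamma_t=\Gamma(u^t,u^{t^-})$. Query errors change $\hat\Gamma$ by at most $4\delta/\tau\le1/T$. By the multiplicative Chernoff bounds, with probability at least $1-\eta/(4T)$,

$$D\Gamma_t\le\varrho\le4D\Gamma_t+7D/T+1.\tag{7}$$

Let $\beta_j=|\theta(u^t_j)-\theta(u^{t^-}_j)|$. The induction hypothesis and the Lipschitz property of $\ln\cosh$ give

$$|c_j|\ge\tfrac14\min\{1,\beta_j\},\qquad|c_j|\le4\beta_j\ \text{ if }\beta_j\le1.$$

By (7), at most $\varrho$ coordinates have $\beta_j>1$, and the others satisfy $\sum c_j^2\le16\varrho$.

In one repetition, a given $j$ shares its bucket with another coordinate of the first kind with probability at most $1/260$. By Chebyshev's inequality, the other coordinates of the second kind contribute more than $\gamma/2$ in absolute value with probability at most $64/260$. The query error is at most $\delta/\tau\le\gamma/2$. Hence the medians satisfy $\|\hat c-c\|_\infty\le\gamma$ with probability at least $1-\eta/(4T)$.

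A coordinate that is not read has $|c_j|\le3\gamma$, so $\beta_j\le12\gamma$. This completes the induction. A coordinate that is read has $|c_j|>\gamma$, and there are at most $17\varrho/\gamma^2$ of these.

Step $t$ therefore costs $O((\varrho J^2+T)\log(DT/\eta))$ queries. Intervals $(t^-,t]$ of equal length are disjoint, so $\sum_t\Gamma_t\le J\cdot\mathrm{QV}$. Summing (7) proves the query bound.

Finally, an error of at most $1/10$ in $\theta$ implies

$$|u^t_j-\hat u^t_j|\le(e^{1/10}-1)(\tau+|\hat u^t_j|)\le(\tau+|\hat u^t_j|)/8,$$

which gives both accuracy claims. $\square$

The next lemma shows that Estimate approximates the gradients appearing in (6), although it reads only $2k$ coordinates.

**Lemma 3.** *Let $\|w\|_1\le2W$, let $z^\circ$ minimize $V$ over $\mathcal Z(w)$, and put $u^\circ=u(z^\circ)$. With probability at least $1-2\eta_0$,*

$$\|\bar u-u^\circ\|_\infty\le\frac\sigma{10},\qquad\mathcal B(\bar u,u^\circ)\le\frac{\sigma^2}{400L},\tag{8}$$

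*and, for every $z'\in\mathbb R^D$,*

$$g(\bar\xi)\le g(z')+\langle\bar u,\underline z-z'\rangle-\tfrac34\langle\omega,\bar u_-\rangle+2b\tau.\tag{9}$$

*Proof:* Put $\xi^\circ=z^\circ+H(u^\circ)$, so that $\nabla g(\xi^\circ)=u^\circ$. We have $\|\omega\|_1\le4W$ and $\pi b\le W$. The points $z^0,\xi^\circ,\xi^m,\zeta^m$ are therefore within $\ell_1$-distance $5W$ of $\underline z$, and within $R$ of each other.

*Proof of (8).* Define

$$\Phi(\xi)=g(\xi)-g(\xi^\circ)-\langle u^\circ,\xi-\xi^\circ\rangle\ge0,\qquad v^m=u^m-u^\circ.$$

Smoothness gives

$$m\Phi(\xi^m)\le m\Phi(\xi^{m-1})+\langle v^m,\zeta^m-\xi^{m-1}\rangle+\frac{LR^2}{2m}.$$

By (2), $\langle v^m,\xi^\circ-\xi^{m-1}\rangle\le-\Phi(\xi^{m-1})-\|v^m\|_\infty^2/(2L)$. Hence

$$m\Phi(\xi^m)\le(m-1)\Phi(\xi^{m-1})+\langle v^m,\zeta^m-\xi^\circ\rangle-\frac{\|v^m\|_\infty^2}{2L}+\frac{LR^2}{2m}.\tag{10}$$

Given the past, the mean of $\zeta^m$ has the form $Z'+H'$, where

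$$Z'\in\mathcal Z(w),\qquad\langle u^m,Z'\rangle\le\min_{z\in\mathcal Z(w)}\langle u^m,z\rangle+\delta\|\omega\|_1,\qquad\|H'-H(u^m)\|_1\le b\delta/\tau.$$

Optimality gives $\langle u^\circ,Z'-z^\circ\rangle\ge0$, so $\langle v^m,Z'-z^\circ\rangle\le\delta R$. Moreover,

$$\langle v^m,H(u^m)-H(u^\circ)\rangle=-\mathcal B(u^m,u^\circ)-\mathcal B(u^\circ,u^m).$$

Now use $\|v^m\|_\infty\le LR$, $\delta\le\tau/k$, $\tau\le Lb$ and $4b\le R$. The conditional mean of $\langle v^m,\zeta^m-\xi^\circ\rangle$ is then at most $-\mathcal B(u^m,u^\circ)+LR^2/(2k)$.

Let $X_m$ be the deviation from this conditional mean. It ranges over an interval of length at most $R\|v^m\|_\infty$. By Hoeffding's lemma,

$$\exp\sum_{m'\le m}\big(\alpha X_{m'}-\alpha^2R^2\|v^{m'}\|_\infty^2/8\big)$$

is a supermartingale. Take $\alpha=2/(LR^2)$. With probability at least $1-\eta_0$,

$$\sum_mX_m\le\frac1{4L}\sum_m\|v^m\|_\infty^2+\frac{LR^2}2\ln\frac1{\eta_0}.$$

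Summing (10) now yields

$$\frac1k\sum_m\Big(\frac{\|v^m\|_\infty^2}{4L}+\mathcal B(u^m,u^\circ)\Big)\le\frac{LR^2}{2k}\Big(2+\ln\frac k{\eta_0}\Big)\le\frac{\sigma^2}{400L}.$$

Jensen's inequality proves (8).

*Proof of (9).* Smoothness and convexity give, for every $z'$,

$$mg(\xi^m)\le(m-1)g(\xi^{m-1})+g(z')+\langle u^m,\zeta^m-z'\rangle+\frac{LR^2}{2m}.\tag{11}$$

Put $Y_m=\|\omega\|_1(u^m_{j'})_-$. Since $t\operatorname{arccot}t\le1$,

$$\langle u^m,\zeta^m\rangle\le\langle u^m,\underline z\rangle-Y_m+b\tau+R\delta.$$

By (5) and $u^\star\ge0$, all entries of $u^m$ are at least $-2LR$. Thus $0\le Y_m\le LR^2$, and the conditional mean of $Y_m$ is $\langle\omega,u^m_-\rangle$.

For $y\in[0,1]$ we have $e^{-y/2}\le1-3y/8$. Applying this with $y=Y_m/(LR^2)$ gives another exponential supermartingale. With probability at least $1-\eta_0$,

$$\sum_mY_m\ge\tfrac34\sum_m\langle\omega,u^m_-\rangle-2LR^2\ln\frac1{\eta_0}\ge\tfrac34k\langle\omega,\bar u_-\rangle-2LR^2\ln\frac1{\eta_0}.$$

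Sum (11) and divide by $k$. Since $R\delta\le LR^2/k$, the error terms beyond $b\tau$ total at most

$$2LR^2(1+\ln(k/\eta_0))/k\le\sigma^2/(400L)\le b\tau.$$

This proves (9). $\square$

**Lemma 4.** *Under (3), with probability at least $1-\eta$, Algorithm 1 makes $\tilde O(D+N^{5/3})$ queries and returns $z^+\ge0$ such that*

$$g(z^+)\le g(z')+6b\tau\quad\text{for all }z'\ge0\text{ with }\|z'-z^0\|_1\le b.\tag{12}$$

*Proof:* Work on the event that Lemmas 2 and 3 hold for all calls. Note that $\sigma^2/L=N^{-1/3}b\tau$.

*Boosts.* In a boost, $\|h\|_1\le\sigma/L$. For $j\in\mathcal H$, Lemma 2 and (8) give $u^\circ_j/\hat u_j\ge0.65$.

Move each coordinate $z^\circ_j$ by $-\operatorname{sign}(\hat u_j)h_j$. Because $h\le r$, the resulting point belongs to $\mathcal Z(w+h)$. By Lemma 1(b), the minimum of $V$ over the box drops by at least $(0.65-0.5)\sigma^2/L$.

The boxes only grow, so Lemma 1(c) allows at most $7\Lambda N^{1/3}$ boosts. Together they add at most $7\Lambda b$ to $\|w\|_1$.

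*Regular steps.* Since $z^0-\underline z\le w$,

$$\underline z+\tfrac34\omega\ge z^0+\tfrac12w.\tag{13}$$

Apply (9) with $z'=z^0$, and use $g(\bar\xi)\ge g^\star$, (3) and (13). This gives

$$\sum_{\bar u_j>0}\bar u_j(z^0_j-\underline z_j)+\frac12\sum_{\bar u_j<0}|\bar u_j|w_j\le74b\tau.$$

If $\underline z_j>0$, then $z^0_j-\underline z_j=w_j$. Lemma 2 therefore implies $\sum_ja_jw_j\le\frac83\cdot74b\tau\le3\Lambda b\tau$.

A regular step thus adds at most $3\Lambda bN^{-1/3}$ to $\|w\|_1$. All regular steps together add at most $6\Lambda b\log_2(2D)$. Hence $\|w\|_1\le2W$ throughout, and the phase does not abort.

*Accuracy.* Each weight starts at $W/D$ and ends at no more than $2W$. Since $1+y\ge2^y$ on $[0,1]$, every $j$ satisfies

$$\sum_{\text{regular steps}}a_j\le\sigma\log_2(2D)\le\tau T_1.\tag{14}$$

Let $z'\ge0$ and $\Delta_j=|z'_j-z^0_j|$. By (9) and (13), a recorded point satisfies

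$$\begin{aligned}g(\bar\xi)-g(z')&\le\sum_{\bar u_j>0}\bar u_j\min\{\underline z_j,\Delta_j\}+\sum_{\bar u_j<0}|\bar u_j|\Delta_j+2b\tau\\&\le\frac54\sum_j(\tau+a_j)\Delta_j+\frac54\cdot\frac{\sigma^2}L+2b\tau.\end{aligned}$$

The middle term covers the coordinates in $\mathcal H$, because the boost test failed. Average over the recorded points and use (14) and convexity. This gives

$$g(z^+)-g(z')\le\tfrac52\tau\|z'-z^0\|_1+\tfrac{13}4b\tau,$$

which implies (12).

*Communication.* Estimate makes at most $2kT$ queries in total. For two iterations $t'<t$, the triangle inequality for $\sqrt\Gamma$, Lemma 1(a), (6) and (8) give

$$\Gamma(\bar u_t,\bar u_{t'})\le\frac9{b\tau}\Big(V(z^\circ_{t'})-V(z^\circ_t)+\frac{\sigma^2}{200L}\Big).$$

Hence $\mathrm{QV}\le9\Lambda+TN^{-1/3}=O(\Lambda+\log D)$. By Lemma 2, the total number of queries is $\tilde O(D+T^2+kT)=\tilde O(D+N^{5/3})$. $\square$

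### 3.1 Sublinear convergence rate

QuietATC starts from $x=0$ with $\nu=LB$. This point minimizes $F_\nu$, since

$$\|\nabla f(0)\|_\infty\le\|\nabla f(x^\star)\|_\infty+LB\le\lambda+\nu.$$

After each phase, the current point is replaced by $x^+=Pz^+$ and $\nu$ is halved. The failure probability is divided equally among the phases.

If a phase satisfies (3) and starts within $\ell_1$-distance $b$ of $x^\star$, then (12) gives

$$F_\nu(x^+)\le F_\nu(x^\star)+6b\tau.\tag{15}$$

**Theorem 1.** *Under Assumptions 1 and 2, let $0<\epsilon\le L_1B^2$, and use $b=3B$ and $\tau=\nu/18$. With probability at least $1-\eta$, all agents obtain a point with $F(x)-F^\star\le\epsilon$ after*

$$\tilde O\Big(d+\big(L_1B^2/\epsilon\big)^{5/3}\Big)$$

*scalars per link.*

*Proof:* We show by induction that each phase satisfies (3) and starts from a point of $\ell_1$-norm at most $2B$. This holds for the first phase. If it holds for a given phase, then (15) applies and yields

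$$F(x^+)+\nu\|x^+\|_1\le F^\star+2\nu B.$$

Thus $\|x^+\|_1\le2B$ and $F_{\nu/2}(x^+)-\min F_{\nu/2}\le2\nu B$. The last quantity is $24$ times the next value of $b\tau$, which completes the induction.

Stop after the first phase with $2\nu B\le\epsilon$. There are logarithmically many phases, and each has $54\le N=54LB/\nu\le216LB^2/\epsilon$. Lemma 4 gives the count. $\square$

### 3.2 Linear convergence rate

**Assumption 3.** The support $I$ of $x^\star$ has at most $s$ elements, and

$$F(x^\star+h)-F^\star\ge\tfrac\mu2\|h\|_2^2\quad\text{whenever}\quad\|h_{I^c}\|_1\le3\|h_I\|_1.$$

The constants $s\ge1$ and $\mu\in(0,L_1]$ are known.

The inequality holds if $f$ is $\mu$-strongly convex, as in the $\ell_1$-regularized logistic regression experiment of [1]. For least squares, it also follows from the restricted eigenvalue condition on this cone.

**Theorem 2.** *Under Assumptions 1–3, let $\kappa_1=L_1/\mu$ and $\epsilon\in(0,1/2]$, and use $b=14s\nu/\mu$ and $\tau=\nu/84$. With probability at least $1-\eta$, all agents obtain a point with $\|x-x^\star\|_1\le\epsilon B$ after*

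$$\tilde O\Big(\big(d+(s\kappa_1)^{5/3}\big)\log\frac1\epsilon\Big)$$

*scalars per link.*

*Proof:* Put $\beta=s\nu/\mu$, so that $b=14\beta$, $6b\tau=\beta\nu$ and $N=1176s\kappa_1$. We show that each phase satisfies (3) and starts within distance $b$ of $x^\star$. This holds initially because $b\ge B$.

Suppose that it holds for a given phase. Let $h=x^+-x^\star$, $a=\|h_I\|_1$ and $a'=\|h_{I^c}\|_1$. Since $\|x^+\|_1-\|x^\star\|_1\ge a'-a$, inequality (15) gives

$$F(x^+)-F^\star+\nu a'\le\nu(a+\beta).\tag{16}$$

If $a>3\beta$, then $a'\le2a$. Assumption 3 would then give $F(x^+)-F^\star\ge\nu a^2/(2\beta)>\nu(a+\beta)$, contradicting (16).

Hence $a\le3\beta$, $a'\le4\beta$ and $\|h\|_1\le7\beta$, which is the next value of $b$. Inequality (15) also gives

$$F_{\nu/2}(x^+)-F_{\nu/2}(x^\star)\le\beta\nu+\nu a/2\le\tfrac52\beta\nu.$$

Let $x^\star+h'$ minimize $F_{\nu/2}$. Comparison with $x^\star$ shows that $\|h'_{I^c}\|_1\le\|h'_I\|_1$. By Assumption 3,

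$$F_{\nu/2}(x^\star)-\min F_{\nu/2}\le\max_{t\ge0}\Big(\frac{\nu t}2-\frac{\nu t^2}{2\beta}\Big)=\frac{\beta\nu}8.$$

The next phase therefore starts with a gap of at most $3\beta\nu$. This is $72$ times the next value of $b\tau$, which completes the induction.

After $O(\log(s\kappa_1/\epsilon))$ phases we have $7\beta\le\epsilon B$. Lemma 4 gives the count. $\square$

### 3.3 Linear models with few samples

When the gradients lie in a low-dimensional space, one sample of coordinates enforces the barrier for all of them at once. The conditioning then enters only through logarithms.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and that $f(x)=\phi(Xx)$. Here $\phi$ is convex, differentiable and known to all agents, and each row of $X\in\mathbb R^{M\times d}$ is held by one agent. Count each transmitted entry of $X$ as one scalar, and let the agents solve convex programs locally and exactly.*

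*For $0<\epsilon\le L_1B^2$, with probability at least $1-\eta$, all agents obtain a point with $F(x)-F^\star\le\epsilon$ after*

$$\tilde O(d+M^3)\cdot\operatorname{polylog}(2L_1B^2/\epsilon)$$

*scalars per link.*

For least squares or logistic regression without a ridge term, making $\phi$ public only requires broadcasting the $M$ labels and sample weights.

*Proof:* A vertex of the polytope $\{z\ge0:XPz=Xx^\star,\ \mathbf 1^{\sf T}z=\|x^\star\|_1\}$ has at most $M'=M+1$ nonzero entries. We may therefore assume that $x^\star$ is $M'$-sparse. Let $z^\star$ be its split.

We keep the outer loop of Theorem 1. It suffices to design a phase that achieves $g(z^+)\le g(z^\star)+6b\tau$. In this proof, $\tilde O$ also hides logarithms of $N$ and $D$.

*The phase.* Redefine

$$T=\lceil3M'\ln D\rceil,\qquad\chi=M\ln\big(1+4T\sqrt{2\Lambda N}\big)+\ln(4/\eta),\qquad Q=4M'\chi,$$

and run Track with this horizon. Draw $\lceil16T\chi\rceil$ coordinates independently and uniformly, and let $q$ be their empirical distribution. Broadcast the corresponding columns of $XP$.

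Start with $S=\operatorname{supp}z^0$, whose columns are known from earlier phases, and with $w^0=h^0=\mathbf 1$. For $t=0,\dots,T-1$:

1. Draw $\lceil Q\|h^t\|_1/\|w^t\|_1\rceil$ coordinates with probabilities proportional to $h^t$. Add them to $S$ and broadcast their columns.
2. Minimize $V$ over nonnegative vectors supported on $S$, with a common rule for ties. Call the result $z_t$, and put $u_t=u(z_t)$.
3. Pass $u_t$ to Track, and *flag* each $j$ with $\hat u_{t,j}\le-2\tau$. Let $h^{t+1}$ equal $w^t$ on the flagged coordinates and zero elsewhere. Set $w^{t+1}=w^t+h^{t+1}$.

Return the point $z_t+y(z_t)$ with the smallest value of $g$.

Step 2 and the final comparison use only broadcast columns. The minimum in step 2 exists because $V(z)\ge g(z+y(z))\ge F^\star+\nu\|z\|_1$. The vector $u_t$ is shared, because every agent knows the argument of $\nabla\phi$ and its own rows. By optimality, $u_t\ge0$ on $S$ and $\langle u_t,z_t\rangle=0$.

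*A net.* All gradients of $g$ lie in an affine space of dimension at most $M$. By Lemma 1(c), every $u_t$ lies in the $\ell_\infty$-ball of radius $\tau\sqrt{2\Lambda N}$ around $u^\star$ in this space.

Fix a $\tau/(2T)$-net $\mathcal N$ of this ball before sampling. The usual volume bound gives $|\mathcal N|\le\eta e^\chi/4$.

*The cost of tracking.* For a pair of net points with $\Gamma\ge1/T$, the Chernoff bound gives $\operatorname{Prob}(\Gamma_q<\Gamma/2)\le e^{-2\chi}$. With probability at least $1-\eta/4$, all pairs of net points therefore satisfy $\Gamma\le2\Gamma_q+1/T$.

Replacing two points of the ball by their nearest net points changes $\sqrt\Gamma$ and $\sqrt{\Gamma_q}$ by at most $1/T$. Hence $\Gamma\le4\Gamma_q+24/T$ on the whole ball. By (6), $\mathrm{QV}\le12\Lambda+24$, so Track makes $\tilde O(D+M^2)$ queries.

*The cost of the columns.* Fix a set $A$ of coordinates, and let $S_t$ be the working set in round $t$. The process

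$$\mathbf 1_{\{A\cap S_t=\emptyset\}}\exp\Big(Q\sum_{t'\le t}\frac{\|h^{t'}_A\|_1}{\|w^{t'}\|_1}\Big)$$

is a nonnegative supermartingale with mean at most one. Its exponent is at least $Q\|w^t_A\|_1/\|w^t\|_1$. By the maximal inequality, the probability that some $t$ has both $A\cap S_t=\emptyset$ and $\|w^t_A\|_1\ge\|w^t\|_1/(4M')$ is at most $e^{-\chi}$.

Apply this to the sets $A_v=\{j:v_j\le-\tau\}$ for $v\in\mathcal N$. If $v$ is nearest to $u_t$, then $A_v$ is disjoint from $S_t$. By Lemma 2, it also contains every flagged coordinate.

Outside a further event of probability $\eta/4$, we thus have $\|h^{t+1}\|_1\le\|w^t\|_1/(4M')$ for all $t$. Step 1 then draws at most $Q(1+T/(4M'))+T=\tilde O(M^2)$ coordinates in total. Including the initial sample, the broadcast columns cost $\tilde O(M^3)$ scalars.

*Accuracy.* Suppose that every round flags a coordinate of $\operatorname{supp}z^\star$. Then one of these coordinates is doubled at least $T/M'$ times, so

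$$2^{T/M'}\le\|w^T\|_1\le De^{T/(4M')}.$$

This contradicts the choice of $T$. In some round, Lemma 2 therefore gives $u_{t,j}\ge-3\tau$ on $\operatorname{supp}z^\star$. In that round,

$$g(z_t+y(z_t))-g(z^\star)\le\langle u_t,z_t+y(z_t)-z^\star\rangle\le b\tau+3\tau B=2b\tau.\qquad\square$$

### 3.4 Communication complexity analysis

The scalars in Theorems 1 and 2 have short binary encodings. Each phase evaluates gradients only within distance $R$ of its starting point. Put $G=\max_i\|\nabla f_i(0)\|_\infty$. The public part of $\nabla g$ need not be sent, so each transmitted integer has a number of bits logarithmic in $n$, $d$, $N$, $1/\eta$, $1+G/(L_1B)$ and the inverse relative accuracy. Both theorems therefore bound the traffic in bits as well, up to this logarithm.

The term $d$ cannot be removed, by a standard reduction.

**Proposition 1.** *Fix a nonempty proper subset $\mathcal A$ of the agents. Consider any randomized protocol for instances satisfying Assumptions 1 and 3 with $L_1=\mu=s=B=1$. Suppose that, with probability at least $2/3$, a designated agent obtains a point with $F(x)-F^\star\le1/50$ or $\|x-x^\star\|_1\le1/5$. Then the protocol sends $\Omega(d)$ bits between $\mathcal A$ and its complement on some instance.*

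*Proof:* In unique set disjointness, two parties hold $a,a'\in\{0,1\}^d$ with $\langle a,a'\rangle\le1$ and must decide whether $\langle a,a'\rangle=0$. Every protocol with error at most $1/3$ needs $\Omega(d)$ bits, even with shared randomness [22].

Take $\lambda=1/2$ and

$$f_i(x)=\tfrac12\Big\|x-\frac{n\,a}{2|\mathcal A|}\Big\|_2^2\ \ (i\in\mathcal A),\qquad f_i(x)=\tfrac12\Big\|x-\frac{n\,a'}{2(n-|\mathcal A|)}\Big\|_2^2\ \ (i\notin\mathcal A).$$

Soft thresholding of $(a+a')/2$ gives $x^\star_j=a_ja'_j/2$. Either accuracy guarantee implies $\|x-x^\star\|_\infty\le1/5$, which decides the instance. $\square$

Every link of a tree is a cut. On trees, Theorems 1 and 2 are thus optimal up to logarithms on every link whenever $K_1\le d^{3/5}$ or $s\kappa_1\le d^{3/5}$, respectively. The same holds for Theorem 3 when $M\le d^{1/3}$ and the data entries have logarithmically many bits.

For the last claim, give the rows $a^{\sf T}$ and $a'^{\sf T}$ to agents on opposite sides of the cut. Take $\phi(v)=\frac12\|v-\mathbf 1\|_2^2$ and $\lambda=1$. If the sets are disjoint, then $F^\star=F(0)=1$, and otherwise $F^\star\le3/4$. An $\frac18$-minimizer separates these cases, and the two sides can compare its value with $15/16$ using $\tilde O(d)$ further bits or fewer. To keep this extra cost below the lower bound, use accuracy $1/50$ and note that in the intersecting case $F(x)\ge1-(x_j)_+$ at the common index $j$. The output then has $x_j\ge1/5$ and $\|x\|_1\le1$. It therefore suffices to check its five largest coordinates, which costs $O(\log d)$ bits.

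The savings in traffic come at a cost in latency. A phase of Algorithm 1 uses $N^{5/3}$ sequential exchanges and local gradient evaluations, up to logarithmic factors. It reduces the volume of communication and does not aim to minimize the number of rounds.

## 4. Conclusion

For distributed $\ell_1$-regularized problems with convex, coordinate-smooth losses, the dimension and the conditioning contribute additively to the traffic, up to logarithmic factors. When the dimension dominates, the whole optimization costs as much as averaging polylogarithmically many vectors, and this is nearly optimal. We have not shown that the additive exponents $5/3$ and $3$ are optimal, and we report no numerical experiments. It remains open whether near-linear traffic can be combined with an accelerated number of rounds.
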